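# A dichotomy for arc-disjoint paths with fixed demands in butterfly-minor-closed classes of digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix a loopless demand digraph $H$ and a class $\mathcal C$ of digraphs closed under butterfly minors. We show that routing the demands of $H$ along arc-disjoint paths in a digraph from $\mathcal C$ takes polynomial time if the demands share a source, if they share a sink, or if $\mathcal C$ has bounded directed treewidth. In every other case the problem is NP-complete. The hard instances are planar and have no clockwise cycle. For two opposite demands they can be taken to be subgraphs of the cylindrical grid.

## 1 Introduction

Since the work of Ford and Fulkerson [9] in 1956, it has been known how to find arc-disjoint paths that all start at one node or all end at one node. In 1976, Even, Itai, and Shamir [7] showed that integral flow with two commodities is NP-complete. In 1980, Fortune, Hopcroft, and Wyllie [10] showed that finding just two disjoint paths with prescribed ends is NP-complete. They also showed that any fixed number of paths can be found in polynomial time if the digraph is acyclic.

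This raised the question of how far the acyclic algorithm extends. In 2001, Johnson, Robertson, Seymour, and Thomas [11] extended it to digraphs of bounded *directed treewidth*. In 2015, Kawarabayashi and Kreutzer [12] proved that every digraph of large directed treewidth has a large *cylindrical grid* as a butterfly minor.

For node-disjoint paths the cylindrical grid is no obstacle. In 1994, Schrijver [18] gave a polynomial-time algorithm for a fixed number of such paths in any planar digraph. In 2013, Cygan, Marx, Pilipczuk, and Pilipczuk [6] showed that this problem is fixed-parameter tractable.

Arc-disjoint paths can cross at nodes, and these planar methods do not apply to them. The planar problem with a fixed number of arc-disjoint paths is listed as open, even for two paths, in [6, 16, 19]. Müller [14] and Naves [15] proved planar hardness for two commodities, and Chitnis [5] proved W[1]-hardness on planar acyclic digraphs. In all three reductions the number of paths grows with the instance.

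### 1.1 Clockwise cycles

The study of maximum flow suggests a class between planar acyclic digraphs and all planar digraphs. Weihe's algorithm [20] normalizes its input so that non-terminal nodes have degree three, no cycle is clockwise, and every arc is useful for getting from $s$ to $t$. Biedl, Brejová, and Vinař [3] pointed out the difficulty of the last step, which Fakcharoenphol, Laekhanukit, and Sukprasert [8] later carried out in linear time. Borradaile and Klein [4] showed that the second condition is the only one needed: without clockwise cycles, a linear number of leftmost augmentations gives a maximum flow.

For one commodity, clockwise cycles can be eliminated by pushing flow around them, as shown by Khuller, Naor, and Klein [13]. For several commodities this changes the answer. The directed cycle $s_1t_1s_2t_2$ has arc-disjoint $s_1$-to-$t_1$ and $s_2$-to-$t_2$ paths, and its reverse does not. Having no clockwise cycle is therefore a real restriction, and one may ask whether it makes routing easy.

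The answer matters outside the plane as well. The cylindrical grid has no clockwise cycle, and by [12] it belongs to every butterfly-minor-closed class of unbounded directed treewidth.

### 1.2 The new result

Let $H$ be a fixed digraph without loops; parallel arcs are allowed. Its arcs are called *demands*. An instance of *$H$-routing* is a digraph with a distinct *terminal* for each node of $H$. The problem is to decide whether there are pairwise arc-disjoint paths, one for each demand, from the terminal of its tail to the terminal of its head. Call $H$ a *star* if all its arcs have the same tail or all have the same head.

**Theorem 1.1.** *Let $\mathcal C$ be a class of digraphs closed under butterfly minors. If $H$ is a star or $\mathcal C$ has bounded directed treewidth, then $H$-routing on $\mathcal C$ can be solved in polynomial time. Otherwise it is NP-complete.*

The polynomial cases follow from [9] and [11]. Our contribution is that, unless P = NP, there are no others.

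A *rolling drawing* of a digraph is a crossing-free polygonal drawing on a vertical cylinder in which the angle strictly increases along every arc, by less than a full turn. (Compare the rolling upward drawings of [1].) Flatten the cylinder into an annulus, with the bottom outside and the angle increasing counterclockwise. Every cycle then winds counterclockwise around the hole.

**Theorem 1.2.** *If $H$ is not a star, then $H$-routing is NP-complete on digraphs given with a rolling drawing. In particular, it is NP-complete on plane digraphs with no clockwise cycle.*

**Corollary 1.3.** *Suppose $H$ is not a star, and fix a digraph $J$. On digraphs that do not have $J$ as a butterfly minor, $H$-routing is polynomial if $J$ is a butterfly minor of a cylindrical grid, and NP-complete otherwise.*

**Corollary 1.4.** *Both of the following problems are NP-complete on subgraphs of cylindrical grids.*

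1. *Given nodes $a$ and $b$, are there arc-disjoint $a$-to-$b$ and $b$-to-$a$ paths?*
2. *Given nodes $s$ and $t$ on the infinite face and an arc $e$, does some $s$-to-$t$ trail use $e$?*

The first is the round-trip problem of [16]. The second is Weihe's usefulness condition with trails in place of simple paths.

The reduction works as follows. Paths that climb the cylinder must keep crossing paths that descend it. We allow the critical crossings only in a narrow zigzag of cells, called the *head*, and prove that no cell can be skipped. A constant number of paths is thereby forced to circle the cylinder many times. The rest of the cylinder has barely enough room for all these turns, and this creates conflicts between choices made in distant cells.

Section 2 describes the reduction. Section 3 states Theorem 3.2, that no cell is skipped, and derives the results above from it. Section 4 proves Theorem 3.2. Section 5 collects definitions and the published theorems that we use.

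## 2 Reduction

Assume $H$ is not a star. Then it has demands $s_1t_1$ and $s_2t_2$ with $s_1\ne s_2$ and $t_1\ne t_2$. Indeed, take two demands with different tails. If they have the same head, a demand with another head can be paired with one of them.

Let $A=\{s_1,t_2\}$, and let $B$ be the set of remaining nodes of $H$. Then $t_1,s_2\in B$. Let $p\ge1$ be the number of demands from $A$ to $B$, and let $q\ge1$ be the number from $B$ to $A$.

We build a network in which some nodes are designated *plain*. A *routing* is a solution to $H$-routing in which each plain node is visited at most once in total. At the end of the section we enforce this restriction with arcs.

### 2.1 Port selection

An instance of *port selection* has ports $1,\dots,M$, partitioned into *groups* of consecutive ports. Each port has a *side*, left or right, and a *direction*, up or down.

The instance also has a set of *conflicts*. A conflict is a pair $\pi<\pi'$ of ports on the same side such that $\pi$ is up and $\pi'$ is down. Conflicts on one side do not cross: there are no two, $(\pi,\pi')$ and $(\rho,\rho')$, with $\pi<\rho<\pi'<\rho'$.

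A *selection* consists of one port from each group, with no two in conflict.

**Lemma 2.1.** *Deciding whether a selection exists is NP-hard.*

*Proof.* We thread a curve through a planar formula, in the manner of Pilz [17]. Take a formula drawn as in Theorem 5.3. We may assume that the clauses lie at integer heights bounded by the size of the formula.

Place the following groups on the horizontal lines of integer height.

- A variable has two ports, one facing north and one facing south.
- A clause has one port for each leg, facing the axis.
- Wherever a leg crosses a line strictly between its ends, there is a *relay* with a north port and a south port.

Each unit segment of a leg gives a conflict between the north port at its lower end and the south port at its upper end.

Number the ports line by line from bottom to top, traversing the lines alternately eastward and westward. North ports are up and south ports are down. A port facing into the strip between heights $r$ and $r+1$ is left if $r$ is even and right if $r$ is odd. The conflicts in one strip are nested, because its two lines are traversed in opposite directions. Different strips of the same parity occupy disjoint ranges of the numbering. Hence conflicts on one side do not cross.

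Given a selection, make a variable true if and only if its south port is selected. Suppose a clause selects the port of some leg. Working along that leg from the clause, every relay must select its port facing the axis. The variable's port facing the clause is therefore not selected, so the literal is true.

Conversely, take a satisfying assignment. Select the south ports of true variables and the north ports of false ones. In each clause select the leg of a true literal. Relays on these legs select the port facing the axis, and all other relays select the port facing their clause. No conflict arises. □

### 2.2 The head

Let $N=2M$. There are *cells* $1,\dots,N$. Cells $2\pi-1$ and $2\pi$ belong to the group of port $\pi$. The *home* of $\pi$ is the odd one of these cells if $\pi$ is left, and the even one if $\pi$ is right.

The head is a layered network with columns $-5,\dots,5$. We write $(c,h)$ for the node in column $c$ at height $h$.

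The *middle column* consists of the nodes $(0,h)$ with $h$ odd and $3\le h\le 4N+1$. The *type* of $(0,h)$ is $\lfloor h/4\rfloor$. The only node of type $0$ is $a=(0,3)$, and the only node of type $N$ is $b=(0,4N+1)$.

For cell $i$, put $\sigma=(-1)^i$. The cell consists of the nodes

$$(\sigma c,\,4i+d)\qquad\text{with}\quad c\in\{1,3,5\},\ d\in\{-2,0,2\}\quad\text{or}\quad c\in\{2,4\},\ d\in\{-1,1\}.$$

Thus odd cells lie to the left of the middle column and even cells to the right. There is an arc from $(c,h)$ to $(c+1,h\pm1)$ whenever both nodes exist. Figure 1 shows an odd cell. Cell $i$ is adjacent to no other cell, and it is adjacent only to middle nodes of types $i-1$ and $i$.

We add two more paths, on new nodes. One runs through columns $-5,\dots,-1$ above the odd cells and ends at $b$. The other starts at $a$ and runs through columns $1,\dots,5$ below the even cells. The nodes of column $-5$ are the *left entries*, and those of column $5$ are the *right entries*.

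Cell $i$ has the following *junctions*.

- The *low junction* $(2\sigma,4i-1)$, unless $i$ is the last cell of its group.
- The *high junction* $(2\sigma,4i+1)$, unless $i$ is the first cell of its group.
- If $i$ is the home of a port, the *port junction*. It is $(4\sigma,4i+1)$ for an up port and $(4\sigma,4i-1)$ for a down port.

Every node of the head other than $a$, $b$, and the junctions is plain.

### 2.3 The pages

We impose *bounds* on the number of entries that can be used on each side.

- At most $N+1$ entries of that side are used in all.
- Suppose a conflict on that side joins ports with homes $i<j$. Then at most $j-i-1$ entries are used in the interval from height $4i+2$ through height $4j-2$.

Conflicts on one side do not cross, and no port is both up and down. Hence any two of these intervals are nested or disjoint. The next lemma is a planar form of the usual representation of a laminar matroid by disjoint paths.

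**Lemma 2.2.** *Let $E$ be a finite ordered set. Let $\mathcal L$ be a family of pairwise nested or disjoint intervals of $E$, including $E$, with positive integer bounds $r(I)$. In polynomial time one can build a layered network with last column $E$, with $r(E)$ nodes in its first column, and with in-degrees and out-degrees at most two, that has the following property. A set $X\subseteq E$ is the set of ends of node-disjoint paths from the first column if and only if $|X\cap I|\le r(I)$ for all $I\in\mathcal L$.*

*Proof.* Call a set *linked* if it is the set of ends of such paths. For each $I\in\mathcal L$, smaller intervals first, we build a network with last column $I$ that enforces the bounds of all members of $\mathcal L$ contained in $I$.

Stack, in order, the networks of the maximal members properly contained in $I$ and the remaining single nodes of $I$. Lengthen them by horizontal paths so that they have equally many columns. Let the first column be $y_1,\dots,y_m$.

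If $m>r(I)$, prepend a column $y'_1,\dots,y'_{m-1}$ with arcs $y'_jy_j$ and $y'_jy_{j+1}$. Any set that omits some $y_h$ can be reached disjointly from the new column: use $y'_jy_j$ for $j<h$ and $y'_jy_{j+1}$ for $j\ge h$. So this step removes exactly the linked sets of size $m$. Repeat until the first column has at most $r(I)$ nodes.

Each such step reduces the total number of first-column nodes by one, so there are at most $|E|$ steps in all. Finally, pad the first column with isolated nodes if it has fewer than $r(E)$. □

The *left page* is the network of Lemma 2.2 for the left entries. The *right page* is the network for the right entries, mirrored and with its arcs reversed. All nodes of the pages are plain.

The left page, the head, and the right page together form a layered network, the *body*. Its first column is $u_0,\dots,u_N$ and its last column is $v_0,\dots,v_N$, both listed from bottom to top.

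### 2.4 Closing the cylinder

Draw the body on the front of the cylinder, and add the following parts. None of their new nodes is plain.

- **Rows.** For $0\le l\le N$, row $l$ is a path from $v_l$ around the back to $u_l$, with at least one inner node.
- **Rings.** The *bottom ring* is a cycle around the cylinder, below everything else, that meets the body only at $a$. It carries the terminals of $A$. The *top ring* runs above everything else, meets the body only at $b$, and carries the terminals of $B$. No terminal is $a$ or $b$. Each ring arc has one parallel copy for each demand.
- **Lanes.** There are $p-1$ *up lanes* and $q-1$ *down lanes*. An up lane is a path that starts on the bottom ring, visits one inner node of each of rows $0,\dots,N$ in turn, and ends on the top ring. A down lane does the same from top to bottom.

Each lane is drawn as a slanted curve in its own sector of the back. This gives a rolling drawing.

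Finally, replace each plain node $x$ by an arc $x^-x^+$, where $x^-$ receives the arcs entering $x$ and $x^+$ the arcs leaving it. The drawing remains rolling. Call the resulting digraph $G$. It is built in polynomial time, and it is a yes-instance of $H$-routing if and only if the network has a routing.

## 3 Analysis

**Lemma 3.1.** *If there is a selection, then there is a routing.*

*Proof.* Choose a junction in each cell as follows. In the home of a selected port, choose the port junction. In the earlier cells of its group choose the low junction, and in the later cells choose the high junction. These junctions exist, and a low choice is never directly followed by a high one.

In cell $i$ take a *lower* and an *upper* path from the table below. It lists heights relative to $4i$ in columns $5\sigma,4\sigma,3\sigma,2\sigma,\sigma$. Here $z=0$ if $i$ is the home of a down port, and $z=-2$ otherwise.

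| Chosen junction | Lower path | Upper path |
|---|---|---|
| low | $z,-1,-2,-1,-2$ | $z+2,\,1,\,0,-1,\,0$ |
| high | $z,-1,\,0,\,1,\,0$ | $z+2,\,1,\,2,\,1,\,2$ |
| up port | $0,\,1,\,0,-1,-2$ | $2,\,1,\,2,\,1,\,2$ |
| down port | $-2,-1,-2,-1,-2$ | $0,-1,\,0,\,1,\,2$ |

The two paths share the chosen junction and nothing else.

For $1\le l<N$, we join the upper path of cell $l$ to the lower path of cell $l+1$. Next to the middle column, the former has height $4l$ if cell $l$ is low, and $4l+2$ otherwise. The latter has height $4l+4$ if cell $l+1$ is high, and $4l+2$ otherwise. The pair $(4l,4l+4)$ does not occur, so the two ends have a common neighbor of type $l$. Call the joined path $S_l$.

Similarly, let $S_0$ be the lower path of cell $1$ followed by the extra path from $a$. Let $S_N$ be the extra path to $b$ followed by the upper path of cell $N$. Then $S_{i-1}$ and $S_i$ share the chosen junction of cell $i$, and there are no other common nodes.

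These paths use $N+1$ entries on each side. Consider a conflict with homes $i<j$. The cells of the same parity strictly between $i$ and $j$ use $j-i-2$ entries of its interval. The entry at height $4i+2$ is used only if the port at $i$ is selected. The entry at height $4j-2$ is used only if the port at $j$ is selected. So every bound holds.

By Lemma 2.2, the paths $S_l$ extend disjointly through both pages. They then start at all the nodes $u_l$ and end at all the nodes $v_l$. Together with the rows, they form a connected digraph in which every node has equal in-degree and out-degree, and every plain node has in-degree one. This digraph contains $a$ and $b$, so an Euler tour of it splits into an $a$-to-$b$ trail and a $b$-to-$a$ trail.

With the lanes, we now have $p$ trails from the bottom ring to the top ring and $q$ trails in the other direction, all arc-disjoint. Assign them to the demands between $A$ and $B$. Complete the route of every demand along its own copy of the ring arcs, and shorten the routes to paths. □

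For the converse, fix a routing. A *pass* is a maximal subpath of one of its paths that consists of one or more arcs of the body. The following facts come directly from the construction.

**Fact 1:** A pass starts at some $u_l$, at $a$, or at $b$. It ends at some $v_l$, at $a$, or at $b$. It contains exactly one middle node, whose type we call the *type* of the pass.

**Fact 2:** Distinct passes share no arc. A node that they share is a junction, $a$, or $b$.

**Fact 3:** A pass that meets cell $i$ has type $i-1$ or $i$, and visits an entry of cell $i$.

**Fact 4:** The entries visited by passes obey the bounds of Section 2.3, because the passes traverse each page disjointly.

The proof of the next theorem is deferred to Section 4.

**Theorem 3.2.** *Every cell $i$ has a junction $x_i$ that lies both on a pass of type $i-1$ and on a pass of type $i$.*

**Claim 3.3.** *For $1\le l<N$ there is exactly one pass of type $l$.*

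*Proof.* We show that for every type, some pass of that type starts in the first column.

For type $0$, take the pass through $x_1$, which lies left of the middle column. For $1\le l<N$, a pass of type $l$ exists by Theorem 3.2, and every such pass starts in the first column. For type $N$, note that $p$ paths must enter the top ring and there are only $p-1$ up lanes. So the body arc into $b$ is used.

The first column consists of $N+1$ plain nodes. Hence exactly one pass of each type starts there. □

**Claim 3.4.** *Every group has a cell $i$ for which $x_i$ is the port junction.*

*Proof.* Suppose not. Then the junction $x_i$ is low in the first cell of the group and high in the last. So for some $i$, the junction $x_i$ is low and $x_{i+1}$ is high. By Claim 3.3, a single pass contains both.

These two nodes are four columns apart, at heights $4i-1$ and $4i+5$. Each arc between them changes the height by one, so no pass contains both. □

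**Claim 3.5.** *If two conflicting ports have homes $i<j$, then $x_i$ and $x_j$ are not both port junctions.*

*Proof.* Suppose they are. The two passes through $x_i$ are arc-disjoint, so they visit both entries adjacent to $x_i$. One of these has height $4i+2$. Likewise, a pass through $x_j$ visits the entry at height $4j-2$.

Each of the $(j-i)/2-1$ cells of the same parity between $i$ and $j$ is met by two passes. Entries are plain, so these passes visit two distinct entries of that cell. Thus at least $j-i$ entries in the interval of the conflict are visited, contrary to Fact 4. □

*Proof of Theorem 1.2.* By Claims 3.4 and 3.5, a routing yields a selection. Lemma 3.1 gives the converse, and Lemma 2.1 then gives NP-hardness. Membership in NP is clear. □

We next relate rolling drawings to the cylindrical grid.

**Lemma 3.6.** *A digraph with a rolling drawing is a butterfly minor of a cylindrical grid. If its in-degrees and out-degrees are at most two, then a subdivision of it is a subgraph of a cylindrical grid, and this subgraph can be constructed from the drawing in polynomial time.*

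*Proof.* We prove the second statement first. Let the digraph have $m$ arcs. Sweep a vertical line once around the cylinder, passing the nodes one at a time. At each node, at most two consecutive arcs on the line are replaced by at most two others.

We imitate the sweep in the lowest $m+3$ cycles of a grid. The arcs currently on the line run along distinct cycles, in the same vertical order. We use two kinds of moves, each occupying at most two new spokes.

A *shift* moves one arc along a spoke to an adjacent unoccupied cycle. Any placement can be changed into any other with the same order by $O(m^2)$ shifts. First lower all arcs as far as possible, starting with the lowest. Then raise them to their targets, starting with the highest.

To pass a node, first shift so that three consecutive cycles $y-1,y,y+1$ are reserved for it at its place in the order. Put its entering arcs on cycle $y$ and, if there are two, on cycle $y-1$. Place the node where the next upward spoke meets cycle $y$. An arc entering on cycle $y-1$ climbs this spoke to the node. One leaving arc continues on cycle $y$, and a second climbs to cycle $y+1$.

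After the full turn, shift back to the initial placement. The number of moves is polynomial, so a grid of polynomial order suffices.

For the first statement, merge the arcs entering each node two at a time just before the node, forming an in-tree. Form an out-tree from the leaving arcs in the same way. The result has a rolling drawing with in-degrees and out-degrees at most two. The original digraph is recovered from a subdivision of it by butterfly contractions. □

The next lemma is a routine consequence of [11].

**Lemma 3.7.** *$H$-routing can be solved in polynomial time on every class of bounded directed treewidth.*

*Proof.* Let $H$ have $k$ demands. From the input $D$, form a digraph $D'$ with copies $v^1,\dots,v^k$ of each node $v$. For each arc $e=uv$, add a node $z_e$ and the arcs $u^jz_e$ and $z_ev^j$ for all $j$. Give demand $j$ the $j$th copies of its two terminals. Then $D$ has the required arc-disjoint paths if and only if $D'$ has the corresponding node-disjoint paths.

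By Theorem 5.1, it suffices to show that a haven $\eta'$ of order $kw+1$ in $D'$ gives a haven $\eta$ of order $w$ in $D$.

For a set $Z$ of fewer than $w$ nodes of $D$, let $\hat Z$ be the set of their copies. The strong component $\eta'(\hat Z)$ is not a single node, since otherwise adding that node to $\hat Z$ would violate the haven condition. So it contains a cycle, and hence a copy of a node of $D$. The originals of all copies in it lie in one strong component of $D-Z$. Call that component $\eta(Z)$.

If $Y\subseteq Z$, then $\eta'(\hat Z)\subseteq\eta'(\hat Y)$. So $\eta(Z)$ meets $\eta(Y)$, and is therefore contained in it. □

*Proof of Theorem 1.1.* If $H$ is a star, one maximum-flow computation solves the problem. If $\mathcal C$ has bounded directed treewidth, apply Lemma 3.7. Otherwise $\mathcal C$ contains every cylindrical grid, by Theorem 5.2. By Lemma 3.6 it contains all the instances of Theorem 1.2. (If only simple digraphs are allowed, first subdivide every arc.) □

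*Proof of Corollary 1.3.* If $J$ is a butterfly minor of a cylindrical grid, then excluding $J$ bounds the directed treewidth, by Theorem 5.2. Otherwise, by Lemma 3.6, no digraph with a rolling drawing has $J$ as a butterfly minor, and Theorem 1.2 applies. □

*Proof of Corollary 1.4.* Let $H$ consist of two opposite demands. Then $p=q=1$ and $G$ has no lanes, so the rings are attached only at $a$ and $b$. Delete the rings, keeping $a$ and $b$ as the terminals. The answer is unchanged, and all in-degrees and out-degrees are now at most two. Lemma 3.6 gives Part 1.

For Part 2, before applying Lemma 3.6, split $a$ into a node $t$ with its entering arcs and a node $s$ with its leaving arc. Let $e$ be the only arc entering $b$. An $s$-to-$t$ trail through $e$ exists if and only if the two paths of Part 1 exist. Nothing is drawn below $s$ or $t$, and the sweep preserves vertical order, so both lie on the infinite face. □

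## 4 Unavoidable Junctions

We now prove Theorem 3.2. Fix a routing and a cell $i$. Assume for a contradiction that no junction of cell $i$ lies on passes of both types $i-1$ and $i$.

Call a pass *lower* if its type is less than $i$, and *upper* otherwise. Passes through $a$ are lower, and passes through $b$ are upper.

**Lemma 4.1.** *No lower pass meets an upper pass.*

*Proof.* A common node cannot be $a$ or $b$, so by Fact 2 it is a junction of some cell $j$. By Fact 3, the two types are $j-1$ and $j$. Hence $j=i$, contrary to the assumption. □

Let $\alpha$ be the largest index such that a lower pass starts at $u_\alpha$. Let $\beta$ be the largest index such that a lower pass ends at $v_\beta$. In either case, use $-1$ if there is no such index.

**Corollary 4.2.** *A pass that starts at $u_l$ with $l\le\alpha$ is lower. A pass that ends at $v_l$ with $l\le\beta$ is lower.*

*Proof.* In the middle column, every lower pass is below every upper pass. Node-disjoint paths in a layered network keep their order from one column to the next. By Lemma 4.1, the same order therefore holds in the first and last columns. □

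Let $X$ consist of the nodes of the bottom ring, the nodes of the lower passes, and the inner nodes of rows $0,\dots,\alpha$. It contains no node of the top ring. Call an arc *used* if it belongs to a path of the routing.

**Property 4.3.** *No ring arc and no used arc of the body has exactly one end in $X$.*

*Proof.* This is clear for ring arcs. Suppose a used arc of the body has an end in $X$. Its pass contains $a$ or meets a lower pass. So the pass is lower, by Lemma 4.1, and both ends of the arc are in $X$. □

**Property 4.4.** *Exactly $p-1$ lane arcs leave $X$, and exactly $q-1$ enter it.*

*Proof.* The nodes of a lane that lie in $X$ are its node on the bottom ring and its nodes on rows $0,\dots,\alpha$. So an up lane leaves $X$ once and never enters it. A down lane enters $X$ once and never leaves it. □

**Lemma 4.5.** *If $\beta\le\alpha$, no used row arc leaves $X$. If $\alpha<\beta$, no used row arc enters $X$.*

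*Proof.* No $u_l$ or $v_l$ is a terminal. So a used arc into $u_l$ is followed by a pass, and a used arc out of $v_l$ is preceded by one. Consider a used arc of row $l$.

*Case 1: $\beta\le\alpha$ and the tail of the arc is in $X$.* The tail is either an inner node, so that $l\le\alpha$, or the end $v_l$ of a lower pass, so that $l\le\beta\le\alpha$. If the head is an inner node, it is therefore in $X$. Otherwise the head is $u_l$. The pass starting there is lower by Corollary 4.2, so again the head is in $X$.

*Case 2: $\alpha<\beta$ and the head of the arc is in $X$.* The head is either an inner node or the start $u_l$ of a lower pass. In both cases $l\le\alpha$. If the tail is an inner node, it is therefore in $X$. Otherwise the tail is $v_l$ with $l<\beta$. The pass ending there is lower by Corollary 4.2, so again the tail is in $X$. □

*Proof of Theorem 3.2.* The set $X$ contains the terminals of $A$ and none of the terminals of $B$. So at least $p$ used arcs leave $X$, and at least $q$ used arcs enter it. By Properties 4.3 and 4.4 and Lemma 4.5, either at most $p-1$ leave or at most $q-1$ enter. This is a contradiction. □

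## 5 Notation and terminology

### 5.1 Digraphs

Paths and cycles are directed and repeat no node. A *trail* is a directed walk that repeats no arc. Every trail contains a path with the same ends. In a problem restricted to a class of digraphs, the input is promised to belong to the class.

A *layered network* is a digraph whose nodes are divided into a sequence of columns, each ordered from bottom to top. Every arc goes from one column to the next. No two arcs cross: there are no arcs $xy$ and $x'y'$ with $x$ below $x'$ and $y$ above $y'$.

### 5.2 Butterfly minors and directed treewidth

A *butterfly contraction* contracts an arc that is the only arc leaving its tail or the only arc entering its head. A *butterfly minor* of a digraph is obtained by deleting nodes and arcs and performing butterfly contractions.

The *cylindrical grid of order $w$* has nodes $(\theta,y)$, where $\theta\in\mathbb Z_{2w}$ and $1\le y\le w$. For each $y$, the arcs from $(\theta,y)$ to $(\theta+1,y)$ form *cycle $y$*. For each $\theta$, there is a *spoke*, a path through the nodes $(\theta,y)$. It runs upward if $\theta$ is odd and downward if $\theta$ is even. We draw the grid with cycle $1$ outermost and $\theta$ increasing counterclockwise.

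A *haven of order $w$* in a digraph $D$ assigns to every set $Z$ of fewer than $w$ nodes a strong component $\eta(Z)$ of $D-Z$, such that $Y\subseteq Z$ implies $\eta(Z)\subseteq\eta(Y)$. We use directed treewidth only through the next two theorems.

**Theorem 5.1 (Johnson, Robertson, Seymour, and Thomas [11]).** *A class of digraphs has bounded directed treewidth if and only if the havens in its members have bounded order. On such a class, for every fixed $k$, the problem of finding $k$ node-disjoint paths with prescribed ends can be solved in polynomial time.*

**Theorem 5.2 (Kawarabayashi and Kreutzer [12]).** *For every $w$, every digraph of sufficiently large directed treewidth has the cylindrical grid of order $w$ as a butterfly minor.*

### 5.3 Planar formulas

**Theorem 5.3 (de Berg and Khosravi [2]).** *Satisfiability is NP-complete for formulas with at most three literals per clause that are given with a crossing-free drawing of the following kind. The variables are disjoint segments of the horizontal axis. Each clause is a horizontal segment off the axis, joined to its variables by vertical legs. Clauses above the axis have only positive literals, and clauses below it have only negative literals.*

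## References

[1] C. Auer, C. Bachmaier, F. J. Brandenburg, and A. Gleißner. Classification of planar upward embedding. In *Graph Drawing*, 2011.

[2] M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry and Applications*, 22(3):187–205, 2012.

[3] T. C. Biedl, B. Brejová, and T. Vinař. Simplifying flow networks. In *MFCS*, pages 192–201, 2000.

[4] G. Borradaile and P. Klein. An $O(n\log n)$ algorithm for maximum $st$-flow in a directed planar graph. *Journal of the ACM*, 56(2), 2009. Preliminary version in *SODA*, 2006.

[5] R. Chitnis. A tight lower bound for edge-disjoint paths on planar DAGs. In *CIAC*, 2021. arXiv:2101.10742.

[6] M. Cygan, D. Marx, M. Pilipczuk, and M. Pilipczuk. The planar directed $k$-vertex-disjoint paths problem is fixed-parameter tractable. In *FOCS*, 2013. arXiv:1304.4207.

[7] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5:691–703, 1976.

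[8] J. Fakcharoenphol, B. Laekhanukit, and P. Sukprasert. Finding all useless arcs in directed planar graphs. arXiv:1702.04786, 2017.

[9] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8:399–404, 1956.

[10] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

[11] T. Johnson, N. Robertson, P. D. Seymour, and R. Thomas. Directed tree-width. *Journal of Combinatorial Theory, Series B*, 82:138–154, 2001.

[12] K. Kawarabayashi and S. Kreutzer. The directed grid theorem. In *STOC*, pages 655–664, 2015.

[13] S. Khuller, J. Naor, and P. Klein. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics*, 6(3):477–490, 1993.

[14] D. Müller. On the complexity of the planar directed edge-disjoint paths problem. *Mathematical Programming*, 105:275–288, 2006.

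[15] G. Naves. The hardness of routing two pairs on one face. *Mathematical Programming*, 131:49–69, 2012. arXiv:0911.3024.

[16] G. Naves and A. Sebő. Multiflow feasibility: an annotated tableau. In *Research Trends in Combinatorial Optimization*. Springer, 2009.

[17] A. Pilz. Planar 3-SAT with a clause/variable cycle. *Discrete Mathematics and Theoretical Computer Science*, 21(3), 2019.

[18] A. Schrijver. Finding $k$ disjoint paths in a directed planar graph. *SIAM Journal on Computing*, 23(4):780–788, 1994.

[19] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[20] K. Weihe. Maximum $(s,t)$-flows in planar networks in $O(|V|\log|V|)$ time. *Journal of Computer and System Sciences*, 55, 1997.

## Appendix: Figure

```
column    -5     -4     -3     -2     -1      0

4i+3                                          o   type i
4i+2       o             o             o
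4i+1             up           high            o   type i
4i         o             o             o
4i-1            down           low            o   type i-1
4i-2       o             o             o
4i-3                                          o   type i-1
```

Figure 1: An odd cell $i>1$ and the middle nodes adjacent to it. Arcs go one column to the right and one unit up or down. The four named nodes are the possible junctions, and the nodes of column $-5$ are entries. An even cell is the mirror image, with its arcs still directed to the right.
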